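# Spectral Descent Breaks the Curse of Dimensionality in the Training Time of Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient flow on a shallow network can need time $\epsilon^{-\Omega(d)}$ to fit a Lipschitz function of $d$ variables to accuracy $\epsilon$, however wide the network is. We show that for deep ReLU networks, this curse of dimensionality depends on the norm in which the optimizer takes its steps. With at least two hidden layers and sufficient width, spectral descent, the update underlying Muon, fits every bounded Lipschitz target in $O(d^3/\epsilon^{10})$ iterations under any input distribution. All layers are trained from Gaussian initialization, and the output multiplier is polynomial in $d/\epsilon$. On the same networks, at every fixed depth and any width, gradient flow needs time exponential in $d$. So do gradient descent and Adam, unless their hyperparameters are exponentially large. The same separation holds for memorization: spectral descent fits $n$ separated points in $O(\log^3 n)$ iterations, while these methods need time $n^{\Omega(1)}$.

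## 1 Introduction

Approximating a general Lipschitz function of $d$ variables takes exponentially many parameters. This does not by itself imply that training takes exponentially many steps, since a wide network updates all of its parameters at once. Wojtowytsch and E (2020) showed that for one hidden layer, width does not help. In the mean-field scaling there are Lipschitz targets on which the risk of gradient flow cannot decay faster than $t^{-4/(d-2)}$. Na and Yang (2025) extended this obstruction to smoother targets.

These results concern one architecture and one optimizer. They leave open whether deep networks, or the other first-order methods used to train them, can escape the curse. The shallow argument does not extend directly. It controls the network through the Euclidean norm of its weights, and the Frobenius norm of a randomly initialized hidden matrix diverges with the width.

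A second body of work studies optimizers that replace each gradient matrix by its polar factor. They perform steepest descent in the *spectral* norm, so their progress is governed by the nuclear norm of the gradient. Their advantage has been established in linear and associative memory models, and through one-step comparisons. To our knowledge, it has not been shown to change the complexity of fitting a nonparametric function class.

We show that depth and spectral updates together remove the curse, and that neither suffices alone. The mechanism is that a Lipschitz function is close to a *quadratic* form in ReLU features whose matrix has polynomial spectral norm. Its rank and Frobenius norm may be exponential. A change to one hidden-to-hidden matrix implements such a form, and spectral descent pays only for its spectral norm.

We make two contributions.

- At every depth $L\ge3$, spectral descent with any momentum fits Lipschitz targets in $O(d^3/\epsilon^{10})$ iterations. It fits arbitrary bounded labels on $n$ separated points in a number of iterations polylogarithmic in $n$ (Theorem 4.6).
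- At every depth and width, fitting Lipschitz targets requires moving exponentially far in Frobenius norm (Theorem 4.8). This establishes the curse for gradient flow, gradient descent and Adam on deep networks, and for spectral descent on shallow ones (Corollary 4.9).

As in the shallow theory, we count training time or iterations with exact gradients. The width in our upper bound for Lipschitz targets is exponential in $d$, as it must be.

## 2 Related Work

**The curse of dimensionality in training.** Wojtowytsch and E (2020) combine two facts. Energy dissipation limits the growth of the weights, and networks with small weights approximate Lipschitz functions poorly. Our lower bound follows this strategy. E and Wojtowytsch (2020) bound path-norm growth for multilayer mean-field networks, whose scaling excludes standard Gaussian hidden matrices. Watanabe et al. (2026) show that depth improves training-time exponents in linear networks. Mu and Klabjan (2026) bound weight growth under step sizes adapted to the polynomial smoothness of a deep network. We use their step-size scaling and their expansion of powers of the norm in Corollary 4.9(b).

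**Spectral descent.** The method goes back to Carlson et al. (2015) and underlies Muon (Jordan et al., 2024; Bernstein and Newhouse, 2024). Kovalev (2025) proves convergence for smooth objectives. Davis and Drusvyatskiy (2025) identify the ratio of the gradient's nuclear and Frobenius norms as the source of its one-step advantage. Wang et al. (2025) analyze associative memories. We treat momentum as a gradient error, following Cutkosky and Mehta (2020).

**Linearized training.** A large output multiplier keeps a network near its linearization (Chizat et al., 2019). We verify this on a spectral-norm ball by counting activation flips, as in Allen-Zhu et al. (2019). In this regime gradient descent is slow on high frequencies at every depth (Bietti and Bach, 2021). Natural gradient avoids this by inverting the tangent kernel (Zhang et al., 2019). Spectral descent sees only the averaged gradient. The near-orthogonality of high tensor powers of separated points, which we use for memorization, appears in Panigrahi et al. (2020).

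**Capacity and memorization time.** Norm-based bounds for deep networks typically depend on the width (Bartlett et al., 2017; Neyshabur et al., 2018) or constrain the Frobenius norms of the full matrices (Golowich et al., 2018). Sharper bounds near initialization cover smooth activations or one hidden layer (Daniely and Granot, 2019, 2024; Magen and Shamir, 2023). We prove the estimate we need as Lemma 4.7. Montanari and Urbani (2025) and Bonnaire et al. (2025) attribute generalization to the long time needed to memorize. Theorem 4.6(b) shows that this delay can nearly vanish under spectral descent.

## 3 Setup

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of an operator. For $W=(W_1,\dots,W_L)$, let
$$\|W\|_{\rm op}=\max_\ell\|W_\ell\|,\qquad \|W\|_*=\sum_\ell\|W_\ell\|_*,\qquad \|W\|_F^2=\sum_\ell\|W_\ell\|_F^2,$$
where $\|W_\ell\|_*$ is the nuclear norm. The first two norms are dual. The positive constants $c,C$ depend only on $L$ and may change between lines.

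Inputs follow a distribution $P$ on
$$\mathcal X=\{x\in\mathbb R^d:\ \|x\|=1,\ x_i\ge0\text{ for all }i\},$$
and $\|\cdot\|_P$ is the $L^2(P)$ norm. The cube $[0,1]^{d-1}$ embeds in $\mathcal X$ by $u\mapsto(u,\sqrt{d-\|u\|^2})/\sqrt d$, which multiplies Lipschitz constants of targets by at most $\sqrt d$.

With $\sigma(z)=\max\{z,0\}$, a network of depth $L\ge2$ and width $m\ge d$ is
$$h_0=x,\qquad z_\ell=W_\ell h_{\ell-1},\qquad h_\ell=\sigma(z_\ell),\qquad f_W(x)=z_L.$$
Here $W_1$ is $m\times d$, $W_L$ is $1\times m$, and the other matrices are $m\times m$. For a target $g$ and an output multiplier $\alpha>0$, the loss is
$$\mathcal L(W)=\tfrac12\|\alpha f_W-g\|_P^2.$$
Training starts at $W^0=A$, whose entries are independent $N(0,2/m)$. When $\alpha$ and the learning rate do not depend on $m$, this is the maximal update parametrization (Yang and Hu, 2021). For $L=2$ it is the mean-field scaling. Since $\mathbb E\|A_\ell\|\le3$, the event
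$$\Omega=\{\|A\|_{\rm op}\le300L\}$$
has probability at least $0.99$.

Gradients are computed by backpropagation with $\sigma'(0)=0$. Let $\delta_L=1$, $q_\ell=W_{\ell+1}^\top\delta_{\ell+1}$ and $\delta_\ell=\sigma'(z_\ell)\odot q_\ell$. Then
$$(J_W\Delta)(x)=\sum_\ell\delta_\ell^\top\Delta_\ell h_{\ell-1},\qquad \nabla\mathcal L(W)=\alpha J_W^*(\alpha f_W-g).$$
We abbreviate $J=J_A$. For a matrix with compact singular value decomposition $U\Sigma V^\top$, define its polar factor as $UV^\top$. *Spectral descent* with momentum $\mu\in[0,1)$ applies this map to each layer:
$$B^t=\mu B^{t-1}+\nabla\mathcal L(W^t),\qquad W^{t+1}=W^t-\eta\,{\rm polar}(B^t),\qquad B^{-1}=0.\tag{1}$$

## 4 Analyses

We first look for a change of weights that fits the target and has small spectral norm. The starting point is to write the target as a bounded quadratic form in tensor powers of the input.

**Definition 4.1.** A function $g$ with $|g|\le1$ is *$(p,\epsilon)$-representable* if, for every integer $j\ge p$, there is an operator $S_j$ on $(\mathbb R^d)^{\otimes j}$ with $\|S_j\|\le2$ and
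$$|\langle x^{\otimes j},S_jx^{\otimes j}\rangle-g(x)|\le\epsilon\quad\text{for all }x\in{\rm supp}\,P.$$

**Lemma 4.2.** *Let $g:\mathcal X\to[-1,1]$.*

*(a) If $g$ is 1-Lipschitz, it is $(\lceil d/\epsilon^2\rceil,\epsilon)$-representable.*

*(b) If $P$ is supported on $n$ points at pairwise distances at least $\gamma$, then $g$ is $(\lceil2\gamma^{-2}\log(2n)\rceil,0)$-representable.*

Because of the kink of the ReLU, tensor powers of degree at least $p$ carry a fraction $\Omega(p^{-3/2})$ of the squared norm of the hidden features, in every dimension. The network can therefore implement these forms at polynomial cost. Let $N(\zeta)$ be the size of the smallest $\zeta$-net of ${\rm supp}\,P$.

**Lemma 4.3.** *Let $L\ge3$, let $g$ be $(p,\epsilon)$-representable, and let $\zeta\in(0,1]$. There is a tuple $M=M(A)$ such that $\|M\|_{\rm op}\le\Lambda:=Cp^{3/2}$ on $\Omega$, where $\Lambda\ge1$, and*
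$$\mathbb E\big[\mathbf 1_\Omega(\|JM-g\|_P-\epsilon)_+^2\big]\le Cp^3\big(\zeta^2+N(\zeta)/\sqrt m\big).$$

The iterates will travel very far in Frobenius norm, so the linearization must hold on an entire spectral-norm ball.

**Lemma 4.4.** *For $\rho\in(0,1]$ there is a random variable $\omega$ with $\mathbb E\omega^2\le C(\rho^{1/3}+m^{-1/2})$ such that, on $\Omega$, all $W$ with $\|W-A\|_{\rm op}\le\rho$ and all $\Delta$ satisfy*
$$\|(J_W-J)\Delta\|_P\le\omega\|\Delta\|_{\rm op},\qquad \|f_W-f_A-J(W-A)\|_P\le\omega\|W-A\|_{\rm op}.$$

Spectral descent need not approach the solution given by Lemma 4.3. However, its distance from that solution grows at most linearly in $t$. The nuclear norm of the gradient is at least the excess loss divided by this distance, and the resulting harmonic series diverges. This gives convergence without projection or weight decay.

**Lemma 4.5.** *Let $L\ge3$ and $\epsilon\in(0,1]$, and let $g$ be $(p,\epsilon)$-representable. For a sufficiently large $C_0=C_0(L)$, suppose*
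$$T\ge\frac{C_0p^3}{(1-\mu)\epsilon^4},\qquad \alpha\ge T^7,\qquad \eta=\frac{\Lambda}{\epsilon\alpha T},\qquad m\ge\max\{d,\ \alpha^3,\ T^2N(1/T)^2\}.$$
*Then (1) satisfies $\|\alpha f_{W^T}-g\|_P\le6\epsilon$ with probability at least $0.9$.*

Apply Lemmas 4.2 and 4.5 with $\epsilon/6$, using $N(1/T)\le(3T)^d$ in the first case and $N(1/T)\le n$ in the second. This proves our main result.

**Theorem 4.6.** *Let $L\ge3$, $\epsilon\in(0,1]$ and $g:\mathcal X\to[-1,1]$. Consider either of the following cases.*

*(a) $P$ is arbitrary, $g$ is 1-Lipschitz, and*
$$T=\Big\lceil\frac{Cd^3}{(1-\mu)\epsilon^{10}}\Big\rceil,\qquad m\ge(3T)^{2d+21}.$$

*(b) $P$ is supported on $n$ points at pairwise distances at least $\gamma\in(0,1]$, and*
$$T=\Big\lceil\frac{C\log^3(2n)}{(1-\mu)\gamma^6\epsilon^4}\Big\rceil,\qquad m\ge\max\{d,\ n^2T^{21}\}.$$

*With $\alpha=T^7$ and a constant step size $\eta\le1$ that does not depend on $m$ or $g$, spectral descent attains $\|\alpha f_{W^T}-g\|_P\le\epsilon$ with probability at least $0.9$.*

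We now turn to methods that take Euclidean steps. The next lemma shows that moving a bounded Frobenius distance gives access to only bounded capacity, however large the random matrices are.

**Lemma 4.7.** *Fix $x_1,\dots,x_n\in\mathcal X$ and $R\ge1$. Let $\xi_1,\dots,\xi_n$ be independent uniform signs, independent of $A$. For all $L\ge2$ and $m\ge d$,*
$$\mathbb E\Big[\mathbf 1_\Omega\sup_{\|W-A\|_F\le R}\Big|\frac1n\sum_{i=1}^n\xi_if_W(x_i)\Big|\Big]\le CR^Ln^{-1/13}.$$

**Theorem 4.8.** *Let $L\ge2$, $m\ge d$ and $R\ge1$.*

*(a) Let $d\ge4$, let $P$ be uniform on $\mathcal X$, and suppose $K=\lfloor1/(24d^2\epsilon)\rfloor\ge1$. There is a random 1-Lipschitz target with $|g|\le1/2$, independent of $A$ and with law depending only on $d$ and $\epsilon$, such that the following holds. If*
$$R^L\le\Theta:=c\,\epsilon\,\alpha^{-1}K^{\lfloor d/2\rfloor/13},$$
*then with probability at least $0.9$, every $W$ with $\|W-A\|_F\le R$ has $\|\alpha f_W-g\|_P\ge2\epsilon$.*

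*(b) Let $P$ be uniform on $n$ distinct points with independent uniform labels in $\{\pm1\}$. If $\alpha R^L\le cn^{1/13}$, then with probability at least $0.9$, every such $W$ has error at least $1/2$.*

Bounds on the growth of the weights convert distance into time.

**Corollary 4.9.** *In the setting of Theorem 4.8(a), suppose $\Theta\ge1$. With probability at least $0.9$, the following hold for every run that starts at $A$ and reaches error below $2\epsilon$.*

*(a) A gradient flow satisfying the energy inequality runs for time at least $\Theta^{2/L}/\mathcal L(A)$. Gradient descent satisfying*
$$\mathcal L(W^{t+1})\le\mathcal L(W^t)-\tfrac{\eta_t}2\|\nabla\mathcal L(W^t)\|_F^2$$
*has $\sum_t\eta_t\ge\Theta^{2/L}/(2\mathcal L(A))$.*

*(b) If in addition $\eta_t\le(1+\|W^t-A\|_F)^{-(2L-2)}$ and $\mathcal L(A)\le1$, gradient descent takes at least $c\Theta^2$ steps. This exponent does not depend on the depth.*

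*(c) A method that moves at most $\lambda$ in Frobenius norm per step takes at least $\Theta^{1/L}/\lambda$ steps.*

Here $\mathbb E\mathcal L(A)\le1/8+\alpha^2/m$. Part (c) covers normalized and clipped gradient methods with any momentum. It covers sign descent and Adam (with $\beta_1^2<\beta_2$) under maximal update learning rates. Their updates have entries $O(\eta/m)$ in the square layers and $O(\eta/\sqrt m)$ in the outer layers, so $\lambda=O(\eta\sqrt d)$. It also covers spectral descent when $L=2$, where $\lambda=\eta\sqrt{d+1}$. The depth requirement in Theorem 4.6 is therefore necessary.

For a direct comparison, take $\epsilon=1/(48d^2)$, so that $K=2$. Spectral descent needs ${\rm poly}(d)$ steps. On the same network, each method above needs $2^{\Omega(d)}$ steps or time, for every multiplier and learning rate of size $2^{o(d)}$.

## 5 Conclusion

With two or more hidden layers, spectral descent fits all bounded Lipschitz targets in polynomially many iterations. Gradient flow, and methods with bounded Euclidean steps, need exponential time at every fixed depth and any width. The same solution can be polynomially close in spectral norm and exponentially far in Frobenius norm, so the geometry of the optimizer decides whether training suffers from the curse of dimensionality.

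## References

- Allen-Zhu, Li, Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.
- Bartlett, Foster, Telgarsky. Spectrally-normalized margin bounds for neural networks. NeurIPS, 2017.
- Bernstein, Newhouse. Old optimizer, new norm: An anthology. 2024.
- Bhatia. *Matrix Analysis*. 1997.
- Bietti, Bach. Deep equals shallow for ReLU networks in kernel regimes. ICLR, 2021.
- Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Comm. Math. Phys., 2014.
- Bonnaire, Urfin, Biroli, Mézard. Why diffusion models don't memorize. NeurIPS, 2025.
- Boucheron, Lugosi, Massart. *Concentration Inequalities*. 2013.
- Carlson, Cevher, Carin. Stochastic spectral descent for restricted Boltzmann machines. AISTATS, 2015.
- Chizat, Oyallon, Bach. On lazy training in differentiable programming. NeurIPS, 2019.
- Cho, Saul. Kernel methods for deep learning. NeurIPS, 2009.
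- Cutkosky, Mehta. Momentum improves normalized SGD. ICML, 2020.
- Daniely, Frostig, Singer. Toward deeper understanding of neural networks. NeurIPS, 2016.
- Daniely, Granot. Generalization bounds for neural networks via approximate description length. NeurIPS, 2019.
- Daniely, Granot. On the sample complexity of two-layer networks. ALT, 2024.
- Davis, Drusvyatskiy. When do spectral gradient updates help in deep learning? 2025.
- E, Wojtowytsch. On the Banach spaces associated with multi-layer ReLU networks. 2020.
- Golowich, Rakhlin, Shamir. Size-independent sample complexity of neural networks. COLT, 2018.
- Jordan et al. Muon: An optimizer for hidden layers in neural networks. 2024.
- Kovalev. Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization. 2025.
- Magen, Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. NeurIPS, 2023.
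- Montanari. Estimating random variables from random sparse observations. 2008.
- Montanari, Urbani. Dynamical decoupling of generalization and overfitting in large two-layer networks. NeurIPS, 2025.
- Mu, Klabjan. Convergence guarantees of gradient descent for neural networks via generalized Lipschitz smoothness. arXiv:2608.11479, 2026.
- Na, Yang. Curse of dimensionality in neural network optimization. 2025.
- Neyshabur, Bhojanapalli, Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. ICLR, 2018.
- Panigrahi, Shetty, Goyal. Effect of activation functions on the training of overparametrized neural nets. ICLR, 2020.
- Vershynin. *High-Dimensional Probability*. 2018.
- Wang et al. Muon outperforms Adam in tail-end associative memory learning. 2025.
- Watanabe, Karakida, Teramae. Depth improves training-time scaling for difficult tasks in deep linear networks. arXiv:2610.35514, 2026.
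- Wojtowytsch, E. Can shallow neural networks beat the curse of dimensionality? A mean field training perspective. IEEE Trans. Artif. Intell., 2020.
- Yang, Hu. Feature learning in infinite-width neural networks. ICML, 2021.
- Zhang, Martens, Grosse. Fast convergence of natural gradient descent for over-parameterized neural networks. NeurIPS, 2019.

## A Additional Discussion

**Scope.** The multiplier in Theorem 4.6 keeps the network close to its linearization. The lower bound allows the same multiplier and makes no linearization assumption. We do not know whether the upper bound holds with $\alpha=1$. We have not optimized the exponents in either bound.

**Inexact orthogonalization.** The exact polar factor can be replaced by $j$ Newton–Schulz iterations $X\mapsto\frac32X-\frac12XX^\top X$, started at $B_\ell/\|B_\ell\|_F$. Singular values stay in $[0,1]$. Those below $1/2$ grow by a factor of at least $11/8$, and those above $1/2$ approach 1 geometrically. After $j=O(\log(mT))$ iterations, all that began above $1/(mT)$ exceed $1-1/T$. The resulting direction $X$ satisfies $\|X\|_{\rm op}\le1$ and $\langle X,B\rangle\ge(1-2/T)\|B\|_*$, which changes only the constant in (3) below.

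Thus $O(d\log T)$ matrix products per step suffice at the smallest width in Theorem 4.6(a). Conversely, $j$ iterations give Frobenius norm at most $(3/2)^j$ per layer. By Corollary 4.9(c), $j=\Omega(d)$ is necessary. In particular, an implementation with a fixed number of iterations remains subject to the curse.

## B Proofs

### B.1 Helper Lemmas

The following facts are standard (Boucheron et al., 2013; Vershynin, 2018; Bhatia, 1997).

**Lemma B.1.**

*(a) An $a\times b$ standard Gaussian matrix has expected spectral norm at most $\sqrt a+\sqrt b$.*

*(b) If $X$ is a 1-Lipschitz function of a Gaussian vector with covariance $vI$, then ${\rm Var}X\le v$ and $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2v/2}$ for all $\lambda$.*

*(c) If $X$ satisfies this exponential bound under a law $\mathsf N$, and $D={\rm KL}(Q\|\mathsf N)$, then $\mathbb E_QX\le\mathbb E_{\mathsf N}X+\sqrt{2vD}$. If also $\mathbb E_{\mathsf N}X=0$, then $\mathbb E_Q|X|\le\sqrt{2v(D+\log2)}$.*

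*(d) For a finite set $\mathcal V\subset[-1,1]^n$ and uniform signs $\xi$, $\mathbb E\max_{v\in\mathcal V}|\langle\xi,v\rangle|/n\le\sqrt{2\log(2|\mathcal V|)/n}$.*

*(e) Positive semidefinite matrices satisfy $\|\Sigma^{1/2}-\hat\Sigma^{1/2}\|\le\|\Sigma-\hat\Sigma\|^{1/2}$.*

For standard Gaussians $u,v$ with correlation $t$, Cho and Saul (2009) computed
$$\kappa(t):=2\mathbb E\,\sigma(u)\sigma(v)=\tfrac1\pi\big(\sqrt{1-t^2}+t(\pi-\arccos t)\big).$$
This function is 1-Lipschitz, takes values in $[0,1]$, and has $\kappa(1)=1$. Let $\kappa_\ell$ be its $\ell$-fold composition. The concentration argument below follows Daniely et al. (2016).

**Lemma B.2.** *Let $1\le\ell<L$. Then $\kappa_\ell(t)=\sum_jb_jt^j$ with $b_j\ge0$, $\sum_jb_j=1$, and $\sum_{j\ge p}b_j\ge cp^{-3/2}$ for all $p\ge1$. At initialization, for all $x,y\in\mathcal X$,*
$$\mathbb E\big(\langle h_\ell(x),h_\ell(y)\rangle-\kappa_\ell(\langle x,y\rangle)\big)^2\le C/m.\tag{2}$$

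*Proof.* We have $\kappa(0)=1/\pi$, $\kappa'(0)=1/2$ and $\kappa''(t)=1/(\pi\sqrt{1-t^2})$. So all coefficients of $\kappa$ are nonnegative, and that of $t^{2i+2}$ is
$$\frac{\binom{2i}{i}4^{-i}}{\pi(2i+1)(2i+2)}\ge c(i+1)^{-5/2}.$$
The series $\kappa\circ\kappa_\ell$ dominates $\kappa_\ell/2$ coefficientwise. This proves the first claim.

For (2), condition on the Gram matrix $\Sigma$ of $h_{\ell-1}(x),h_{\ell-1}(y)$, and put $s=\sqrt{\Sigma_{11}\Sigma_{22}}$. The inner product is an average of $m$ independent terms. It has variance at most $12s^2/m$ and mean $s\kappa(\Sigma_{12}/s)$, read as zero if $s=0$. For $t\in[-1,1]$,
$$|s\kappa(\Sigma_{12}/s)-\kappa(t)|\le2|s-1|+|\Sigma_{12}-t|,\qquad |s-1|\le\max_i|\Sigma_{ii}-1|.$$
Take $t=\kappa_{\ell-1}(\langle x,y\rangle)$ and induct on $\ell$, including the case $x=y$. ∎

### B.2 Proof of Lemma 4.2

(a) We use Bernstein polynomials on the simplex. For $I\in[d]^j$, let $\hat\pi(I)$ be the vector of empirical frequencies of its entries. Let $\hat x(I)\in\mathcal X$ be the entrywise square root of $\hat\pi(I)$. Take $S_j$ diagonal in the standard basis, with entries $g(\hat x(I))$. Then $\|S_j\|\le1$ and
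$$\langle x^{\otimes j},S_jx^{\otimes j}\rangle=\sum_Ix_{I_1}^2\cdots x_{I_j}^2\,g(\hat x(I))=\mathbb E\,g(\hat x(I)),$$
where the entries of $I$ are drawn independently from $\pi_i=x_i^2$. Moreover,
$$\mathbb E\|\hat x-x\|^2\le\sum_{i:\pi_i>0}\frac{\mathbb E(\hat\pi_i-\pi_i)^2}{\pi_i}\le\frac dj.$$
Since $g$ is 1-Lipschitz, the error is at most $\sqrt{d/j}\le\epsilon$.

(b) Let $X$ have columns $x_i^{\otimes j}$, and let $\Sigma=X^\top X$. Its off-diagonal entries are nonnegative and at most $(1-\gamma^2/2)^j\le1/(2n)$, so $\Sigma\succeq I/2$. Take
$$S_j=X\Sigma^{-1}{\rm diag}(g(x_i))\,\Sigma^{-1}X^\top.$$
Then $X^\top S_jX={\rm diag}(g(x_i))$ and $\|S_j\|\le\|\Sigma^{-1}\|\le2$. ∎

### B.3 Proof of Lemma 4.3

Write $h=h_{L-2}$ for the features at initialization, and let $b_j$ be the coefficients of $\kappa_{L-2}$. Define
$$\phi(x)=\bigoplus_{j\ge0}\sqrt{b_j}\,x^{\otimes j},\qquad S=\Big(\sum_{j\ge p}b_j\Big)^{-1}\bigoplus_{j\ge p}S_j,$$
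where $S$ vanishes on degrees below $p$. Since $\langle\phi(x),\phi(y)\rangle=\kappa_{L-2}(\langle x,y\rangle)$, the map $\phi$ is 1-Lipschitz and $\|\phi(x)\|=1$. Lemma B.2 gives $\|S\|\le Cp^{3/2}$. The form $\langle\phi,S\phi\rangle$ is a convex combination of the forms in Definition 4.1, so it is within $\epsilon$ of $g$.

We first transfer this form to the finite features. Let $H$ and $\Phi$ have columns $h(x_i)$ and $\phi(x_i)$, where $x_i$ ranges over a smallest $\zeta$-net. Write their polar decompositions as $H=U\hat\Sigma^{1/2}$ and $\Phi=V\Sigma^{1/2}$. The contraction $O=VU^\top$ satisfies $OH-\Phi=V(\hat\Sigma^{1/2}-\Sigma^{1/2})$. By Lemma B.1(e) and (2),
$$\mathbb E\|OH-\Phi\|^2\le\mathbb E\|\hat\Sigma-\Sigma\|_F\le CN(\zeta)/\sqrt m.$$
On $\Omega$, the map $h$ is bounded by $C$ and is $C$-Lipschitz. Hence $\|Oh(x)-\phi(x)\|\le C\zeta+\|OH-\Phi\|$ on ${\rm supp}\,P$. The matrix $\hat S=O^\top SO$ depends only on $A_1,\dots,A_{L-2}$, has norm at most $\|S\|$, and satisfies
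$$\mathbb E\big[\mathbf 1_\Omega\|\langle h,\hat Sh\rangle-\langle\phi,S\phi\rangle\|_P^2\big]\le Cp^3\big(\zeta^2+N(\zeta)/\sqrt m\big).$$

Next let $a_k$ be the entries of $A_L$, and let $w_k$ be the rows of $A_{L-1}$. Set
$$M_{L-1}=\frac\pi2\,{\rm diag}({\rm sign}\,a_k)\,A_{L-1}\hat S,$$
and set the other layers of $M$ to zero. Then $\|M\|_{\rm op}\le Cp^{3/2}$ on $\Omega$, and
$$(JM)(x)=\frac\pi2\sum_{k=1}^m|a_k|\,\sigma'(\langle w_k,h\rangle)\,\langle w_k,\hat Sh\rangle.$$
Given the first $L-2$ layers, the summands are independent. Also,
$$\mathbb E|a_k|=\frac2{\sqrt{\pi m}},\qquad \mathbb E[\sigma'(\langle w_k,h\rangle)w_k]=\frac{h}{\sqrt{\pi m}\,\|h\|}.$$
So $(JM)(x)$ has conditional mean $\langle h,\hat Sh\rangle/\|h\|$, read as zero if $h=0$. Its conditional variance is at most $C\|S\|^2\|h\|^2/m$. The mean differs from $\langle h,\hat Sh\rangle$ by at most $\|S\|\,|1-\|h\|^2|$. By (2),
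$$\mathbb E\|JM-\langle h,\hat Sh\rangle\|_P^2\le Cp^3/m.$$
The triangle inequality completes the proof. ∎

### B.4 Proof of Lemma 4.4

Fix $x$. Quantities written without an argument are evaluated at $A$. On $\Omega$, induction over layers gives $\|z_\ell(W)-z_\ell\|\le C\rho$ throughout the ball.

Call neuron $j$ of layer $\ell$ *flipped* if $\sigma'(z_{\ell j}(W))\ne\sigma'(z_{\ell j})$. This implies $|z_{\ell j}(W)-z_{\ell j}|\ge|z_{\ell j}|$. With $u=\rho^{2/3}$, the number of flipped neurons is therefore at most
$$s_\ell=\#\{j:|z_{\ell j}|\le u/\sqrt m\}+Cm\rho^2/u^2.$$
Given $h_{\ell-1}$, the variable $z_{\ell j}$ is $N(0,2\|h_{\ell-1}\|^2/m)$. By (2), $\Pr(\|h_{\ell-1}\|<1/2)\le C/m$. Hence $\mathbb Es_\ell\le C(m\rho^{2/3}+1)$.

Given the first $L-1$ layers, each coordinate of $q_\ell$ is a centered Gaussian with variance at most $\frac2m\prod_{\ell<i<L}\|A_i\|^2$. By Lemma B.1(a,b), $\mathbb E\|q_\ell\|_4^4\le C/m$. Define
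$$\omega(x)=C\Big(\rho+\sum_{\ell<L}s_\ell^{1/4}\|q_\ell\|_4\Big),\qquad \omega=\|\omega(\cdot)\|_P.$$
Cauchy–Schwarz gives $\mathbb E\omega^2\le C(\rho^{1/3}+m^{-1/2})$.

Let $D_\ell$ be any diagonal matrices with entries in $[0,1]$ that agree with $\sigma'(z_\ell)$ at unflipped neurons. Put $\tilde\delta_L=1$ and $\tilde\delta_\ell=D_\ell W_{\ell+1}^\top\tilde\delta_{\ell+1}$. By Hölder's inequality on the flipped set,
$$\|\tilde\delta_\ell-\delta_\ell\|\le C\|\tilde\delta_{\ell+1}-\delta_{\ell+1}\|+C\rho+s_\ell^{1/4}\|q_\ell\|_4.$$
Taking $D_\ell={\rm diag}\,\sigma'(z_\ell(W))$ and using $\|h_\ell(W)-h_\ell\|\le C\rho$ proves the first inequality.

For the second, let $D_\ell$ contain the secant slopes of $\sigma$ between $z_\ell$ and $z_\ell(W)$. Then
$$z_\ell(W)-z_\ell=(W_\ell-A_\ell)h_{\ell-1}+W_\ell D_{\ell-1}\big(z_{\ell-1}(W)-z_{\ell-1}\big),$$
with no second term when $\ell=1$. Unrolling gives $f_W(x)-f_A(x)=\sum_\ell\tilde\delta_\ell^\top(W_\ell-A_\ell)h_{\ell-1}$, and the same bound on $\tilde\delta_\ell-\delta_\ell$ applies. ∎

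### B.5 Proof of Lemma 4.5

Let $\beta=\alpha\eta=\Lambda/(\epsilon T)$, so that $\beta T\ge1$ and $\beta\le C\epsilon/C_0$. All iterates up to time $T$ lie within spectral distance $\rho=\eta T\le\beta T^{-6}$ of $A$.

Apply Lemma 4.3 with $\zeta=1/T$ and Lemma 4.4 with this $\rho$. Note also that $\mathbb E\|\alpha f_A\|_P^2=2\alpha^2/m$. For large $C_0$, Markov's inequality shows that with probability at least $0.9$, the event $\Omega$ holds together with
$$\|JM-g\|_P\le2\epsilon,\qquad \omega\le1/T,\qquad \|\alpha f_A\|_P\le\epsilon.$$
We work on this event, where also $\|J\Delta\|_P\le C\|\Delta\|_{\rm op}$.

Define
$$\theta^t=\alpha(W^t-A),\qquad e^t=\alpha f_{W^t}-g,\qquad \bar e^t=e^0+J\theta^t,\qquad F(\theta)=\tfrac12\|e^0+J\theta\|_P^2.$$
Since $\|\theta^t\|_{\rm op}\le\beta t$, Lemma 4.4 gives $\|e^t-\bar e^t\|_P\le\beta$. Hence $\|e^t\|_P\le C\beta T$. By duality,
$$\|J_{W^t}^*e^t-\nabla F(\theta^t)\|_*\le\omega\|e^t\|_P+C\|e^t-\bar e^t\|_P\le C\beta.$$

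The buffer $B^t$ is a positive multiple of the weighted average $\bar B^t$ of the tuples $J_{W^s}^*e^s$, $s\le t$, with weights proportional to $\mu^{t-s}$. The mean lag is at most $\mu/(1-\mu)$. Since $\|\nabla F(\theta^s)-\nabla F(\theta^t)\|_*\le C\beta(t-s)$, we obtain
$$\|\bar B^t-\nabla F(\theta^t)\|_*\le C\beta/(1-\mu).$$
Now $\theta^{t+1}=\theta^t-\beta\,{\rm polar}(\bar B^t)$ and $\langle{\rm polar}(\bar B^t),\bar B^t\rangle=\|\bar B^t\|_*$. Put $r_t=\|\bar e^t\|_P$. Expanding the quadratic $F$ gives
$$r_{t+1}^2\le r_t^2-2\beta\|\nabla F(\theta^t)\|_*+\chi,\qquad \chi=\frac{C\beta^2}{1-\mu}.\tag{3}$$

Let $R_t=\Lambda+\beta t$, which bounds $\|\theta^t-M\|_{\rm op}$. Since $\|e^0+JM\|_P\le3\epsilon$,
$$R_{t+1}\|\nabla F(\theta^t)\|_*\ge\langle\nabla F(\theta^t),\theta^t-M\rangle=\langle\bar e^t,\bar e^t-(e^0+JM)\rangle_P\ge r_t(r_t-3\epsilon).$$
Substitute this into (3) and complete the square. With $v_t=(r_t-3\epsilon)_+$,
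$$r_{t+1}^2\le\Big(r_t-\frac{\beta(r_t-3\epsilon)}{R_{t+1}}\Big)^2+\chi\le\Big(3\epsilon+\frac{R_t}{R_{t+1}}v_t\Big)^2+\chi.$$
The triangle inequality in $\mathbb R^2$ gives $v_{t+1}^2\le(R_t/R_{t+1})^2v_t^2+\chi$. Because $v_0\le1$,
$$v_T^2\le\Big(\frac{\Lambda}{\beta T}\Big)^2+T\chi=\epsilon^2+\frac{C\Lambda^2}{(1-\mu)\epsilon^2T}\le2\epsilon^2.$$
Therefore $\|e^T\|_P\le3\epsilon+\sqrt2\epsilon+\beta\le6\epsilon$. ∎

### B.6 Proof of Lemma 4.7

Assume $n\ge2$, and set $\tau=n^{-1/13}$ and $k=\lceil\tau^{-4}\rceil$. Divide all weights by $R$, which divides the output by $R^L$. It then suffices to bound the expectation by $C\tau$ for a ball of radius one, conditionally on $\Omega$. Let $W=W(A,\xi)$ be a measurable maximizer over this compact ball.

**Step 1: from distance to relative entropy.** As in PAC-Bayesian arguments, we perturb the weights. Let $G$ be an independent copy of the unscaled initialization, conditioned on $\|G\|_{\rm op}\le300L$. Set $V=W+\tau G$. Then $\|V\|_{\rm op}\le C$, and $|f_V-f_W|\le C\tau$ on $\mathcal X$.

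Let $Q_\xi$ be the law of $V$ given $\xi$. Let $\mathsf N$ be the law of $A+\tau G$ with neither matrix tuple conditioned. Under $\mathsf N$ the entries are independent $N(0,s^2/m)$, where $s\le2$. Compare the two joint laws of $(A,V)$, use $\mathbb EG=0$, and then discard $A$. This gives
$${\rm KL}(Q_\xi\|\mathsf N)\le2\log\frac1{\Pr(\Omega)}+\frac m{4\tau^2}\le\frac m{\tau^2}.\tag{4}$$

If $m\le\tau^{-6}$, apply Lemma B.1(c) to the joint law of $(\xi,V)$. The reference law takes $V\sim\mathsf N$ independent of $\xi$, and we clip $f_V$ at its bound $C$. We obtain
$$\mathbb E\Big|\frac1n\sum_i\xi_if_V(x_i)\Big|\le C\tau^{-4}n^{-1/2}\le C\tau.$$
From now on assume $m>\tau^{-6}$, so that $\sqrt{k/m}\le C\tau$.

**Step 2: reduction to $k$-dimensional hidden states.** We combine the pinning argument of Montanari (2008) with Gaussian conditioning (Bolthausen, 2014). Draw independent uniform indices $I_1,\dots,I_k\in[n]$. For each $t$ in turn, reveal the preactivations $z_1,\dots,z_L$ of the network $V$ at $x_{I_t}$.

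For fixed signs and indices, let $D_{t,\ell}$ be the relative entropy between the conditional laws of the next revealed vector under $Q_\xi$ and under $\mathsf N$. By (4) and the chain rule, $\sum_{t,\ell}\mathbb ED_{t,\ell}\le m/\tau^2$. So there is a deterministic $t$ with
$$\sum_\ell\mathbb ED_{t,\ell}\le m\tau^2.\tag{5}$$

For $0\le\ell<L$, let $O_\ell$ contain the Gram–Schmidt basis of $\{h_\ell(x_{I_j}):j<t\}$, padded with zeros to $k-1$ columns. Define
$$\Gamma_\ell(h)=\big(O_\ell^\top h,\ \|h-O_\ell O_\ell^\top h\|\big)\in\mathbb R^k,\qquad U_\ell=V_\ell O_{\ell-1}.$$
Each $\Gamma_\ell$ is 1-Lipschitz and preserves norms. The matrices $O_\ell$ and $U_\ell$ are determined by the first $t-1$ forward passes.

At the input $x_{I_t}$, write $y_\ell=\Gamma_\ell(h_\ell)$ and $y_{\ell-1}=(u,r)$. Under $\mathsf N$, the conditional law of $z_\ell$ is that of
$$Z=U_\ell u+sr\zeta_\ell,\qquad \zeta_\ell\sim N(0,I/m),$$
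where the $\zeta_\ell$ are drawn afresh. Indeed, each revealed vector is the product of one Gaussian matrix with a vector determined by the past. By induction and orthogonal invariance, the matrices remain independent Gaussians on the orthogonal complements of the directions already queried.

For $\ell<L$, let $\Psi=\Gamma_\ell\circ\sigma$ and $\bar y=\mathbb E\Psi(Z)$, conditionally on the past. Lemma B.1(b), applied to each of the $k$ coordinates, gives $\mathbb E\|\Psi(Z)-\bar y\|\le sr\sqrt{k/m}$. The function $z\mapsto\|\Psi(z)-\bar y\|$ is 1-Lipschitz. Lemma B.1(b,c) therefore gives
$$\mathbb E_{Q_\xi}\|y_\ell-\bar y\|\le sr\Big(\sqrt{k/m}+\sqrt{2D_{t,\ell}/m}\Big).$$

Let $\bar\zeta_\ell$ be the projection of $\zeta_\ell$ onto the unit ball. By Lemma B.1(b), $\mathbb E\|\zeta_\ell-\bar\zeta_\ell\|\le m^{-1/2}$. Set
$$B_\ell=[U_\ell,\ s\bar\zeta_\ell],\qquad \Phi_\ell(y)=\Gamma_\ell(\sigma(B_\ell y)),\qquad B_L=[U_L,\ 0].$$
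Under $Q_\xi$ we have $r\le C$ and $\|B_\ell\|\le C$. The last three estimates and (5) give $\mathbb E\|y_\ell-\Phi_\ell(y_{\ell-1})\|\le C\tau$. The same argument for the scalar $z_L$ gives $\mathbb E|z_L-B_Ly_{L-1}|\le C\tau$.

Define
$$\bar f=B_L\circ\Phi_{L-1}\circ\cdots\circ\Phi_1\circ\Gamma_0.$$
Each map in this composition is $C$-Lipschitz, and the pair $(V,\bar f)$ is independent of $I_t$. Summing the errors over layers yields
$$\mathbb E\,\frac1n\sum_i|f_V(x_i)-\bar f(x_i)|\le C\tau.\tag{6}$$

**Step 3: covering the reduced networks.** We use Maurey's sampling method. By homogeneity, at the cost of a factor $C$, assume $\|B_\ell\|\le1$. Drop the layer index. Then $\Phi$ is a 1-Lipschitz map from the unit ball of $\mathbb R^k$ to itself.

Let $b_j,o_j$ be the rows of $B,O$, and put $\lambda_j^2=\|b_j\|^2+\|o_j\|^2$. Then $\sum_j\lambda_j^2\le2k$. Draw $(w,v)=(b_j,o_j)/\lambda_j$ with probability $\lambda_j^2/(2k)$, and $(w,v)=0$ with the remaining probability.

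Fix $y$ in the unit ball, and write $h=\sigma(By)$ and $\Phi(y)=(u,r)$. For every $u'$,
$$2k\,\mathbb E[v\,\sigma(w^\top y)]=u,\qquad 2k\,\mathbb E\,\sigma(w^\top y)^2\le1,\qquad 2k\,\mathbb E\big(\sigma(w^\top y)-v^\top u'\big)^2=\|h-Ou'\|^2.$$
Take $2N$ independent draws, where $N=\lceil k/\tau^2\rceil$. With $\Pi$ the projection onto the unit ball, define
$$\hat u=\Pi\Big(\frac{2k}N\sum_{j\le N}v_j\sigma(w_j^\top y)\Big),\qquad \hat r=\Big(\frac{2k}N\sum_{j>N}\big(\sigma(w_j^\top y)-v_j^\top\hat u\big)^2\Big)^{1/2}.$$
Then $\mathbb E\|\hat u-u\|^2\le2k/N$.

Given $\hat u$, put $r'=\|h-O\hat u\|$, so that $|r'-r|\le\|\hat u-u\|$. The variable $\hat r^2$ has mean $r'^2$. Its variance is at most $8kr'^2/N$, because each squared term is at most 4. Hence $\mathbb E(\hat r-r')^2\le8k/N$. The map $\hat\Phi(y)=\Pi(\hat u,\hat r)$ thus has mean squared error at most $C\tau^2$ at every $y$. Consequently, for any $n$ given points, some draw has average error at most $C\tau$.

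Round each $w_j$ and $v_j$ to a $\tau k^{-3/2}$-net of the unit ball. This changes $\hat u$ by at most $4\tau k^{-1/2}$ and $\hat r$ by at most $C\tau$. The rounded maps form a fixed family whose logarithmic size is at most
$$CNk\log(2k/\tau)\le C\tau^{-10}\log(2/\tau).$$

Approximate the layers in order, each at the $n$ points produced by the preceding approximations, and round $B_L$ to a $\tau$-net. Since the true layers are 1-Lipschitz, the total average error is at most $C\tau$. The remaining map $\Gamma_0$ depends only on $I_1,\dots,I_{t-1}$, which are independent of $\xi$. Conditioning on these indices and applying Lemma B.1(d) gives
$$\mathbb E\Big|\frac1n\sum_i\xi_i\bar f(x_i)\Big|\le C\tau+C\sqrt{\tau^{-10}\log(2/\tau)/n}\le C\tau.$$
Together with (6) and $|f_V-f_W|\le C\tau$, this proves the lemma. ∎

### B.7 Proof of Theorem 4.8

(a) For $j\le\lfloor d/2\rfloor$, write $(x_{2j-1},x_{2j})=r_j(\cos\vartheta_j,\sin\vartheta_j)$. Under $P$, the angles are independent and uniform on $[0,\pi/2]$. They are also independent of the radii and of any unpaired coordinate.

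Divide each angular range into $K$ equal intervals. This produces $n=K^{\lfloor d/2\rfloor}$ cells. Let $i(x)$ be the cell containing $x$, give the cells independent uniform signs $\xi_i$, and define
$$\psi(x)=\min_j\frac{r_j|\sin(2K\vartheta_j)|}{2K},\qquad g(x)=\xi_{i(x)}\psi(x).$$
The function $\psi$ is 1-Lipschitz on the nonnegative orthant and vanishes on the cell walls. A segment between two different cells meets a wall, so $g$ is also 1-Lipschitz.

The variable $r_j^2$ is ${\rm Beta}(1,(d-2)/2)$, so $\Pr(r_j\le1/d)\le1/(2d)$. Also, $\Pr(|\sin(2K\vartheta_j)|\le1/(2d))\le1/(2d)$. By a union bound, $\psi\ge1/(4Kd^2)$ with probability at least $1/2$. Hence $\mathbb E_P\psi\ge3\epsilon$, and
$$\|\alpha f_W-g\|_P\ge\mathbb E_P\big[\xi_{i(x)}(g-\alpha f_W)\big]\ge3\epsilon-\alpha\,\mathbb E_P\big[\xi_{i(x)}f_W(x)\big].$$

We can sample from $P$ by drawing a point in the first cell, forming its $n$ angular translates, and choosing one uniformly. Apply Lemma 4.7 to these translates and average over the first point. This gives
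$$\mathbb E\Big[\mathbf 1_\Omega\sup_{\|W-A\|_F\le R}\alpha\big|\mathbb E_P[\xi_{i(x)}f_W(x)]\big|\Big]\le C\alpha R^Ln^{-1/13}\le0.09\,\epsilon$$
for small enough $c$. Markov's inequality and $\Pr(\Omega)\ge0.99$ complete the proof.

(b) With labels $\xi_i$, the error is at least $1-\frac\alpha n\sum_i\xi_if_W(x_i)$. Apply Lemma 4.7 and Markov's inequality in the same way. ∎

### B.8 Proof of Corollary 4.9

Apply Theorem 4.8(a) with $R=\Theta^{1/L}$. On its event, every successful run ends at Frobenius distance greater than $R$ from $A$. Part (c) is immediate.

For (a), the energy inequality and Cauchy–Schwarz give
$$\|W(t)-A\|_F^2\le t\int_0^t\|\dot W\|_F^2\le t\,\mathcal L(A).$$
For gradient descent, put $a_t=\sqrt{\eta_t}\,\|\nabla\mathcal L(W^t)\|_F$. Then $\sum_ta_t^2\le2\mathcal L(A)$, so $\|W^T-A\|_F^2\le2\mathcal L(A)\sum_t\eta_t$.

For (b), let $\rho_t=1+\|W^t-A\|_F$. The step-size condition gives $\rho_{t+1}\le\rho_t+a_t\rho_t^{-(L-1)}$. Since $a_t\le\sqrt2$ and $\rho_t\ge1$,
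$$\rho_{t+1}^L\le\rho_t^L+\sum_{j=1}^L\binom Lja_t^j\rho_t^{L-jL}\le\rho_t^L+Ca_t.$$
Summing over $t<T$ yields $\Theta\le\rho_T^L\le1+C\sqrt{2T}$. Since $T\ge1$, we conclude that $T\ge c\Theta^2$. ∎
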